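# Maximal Tractable Subclasses of the Cardinal Direction Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cardinal direction calculus (CDC) of Goyal and Egenhofer, consistency of complete networks is tractable for the 218 basic relations and becomes NP-complete when the universal relation is added. This paper identifies maximal tractable subclasses that contain all basic relations. We call a subclass *admissible* if its relations satisfy a Horn-type closure condition and no two of them allow the order of two bounding-box coordinates to be reversed. Complete networks over an admissible subclass can be decided in polynomial time. Every other subclass that contains the basic relations and a fixed list of fewer than 800 further relations is NP-complete. The list lies in every maximal admissible subclass. Hence, unless P = NP, these subclasses are maximal tractable among all subclasses of the CDC. We describe one explicitly and show that there are more than $10^{29}$. Analogous results hold for possibly disconnected regions.

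## 1. Introduction

A statement about the direction of one country from another usually depends on their shapes, and it is often only partly known. The cardinal direction calculus (CDC) [6, 16] expresses such statements. It divides the plane into nine tiles around the bounding rectangle of a reference region and records which tiles the primary region occupies. For connected regions this gives 218 basic relations. Sets of basic relations represent indefinite information.

For a set $\mathcal S$ of relations, $\mathrm{RSAT}(\mathcal S)$ asks whether a *complete* network over $\mathcal S$ has a solution. Completeness means that every ordered pair of distinct variables carries one constraint from $\mathcal S$. A pair can thus be left unspecified only if $\mathcal S$ contains the universal relation $*$.

Following work of Skiadopoulos and Koubarakis [17], Liu, Zhang, Li and Ying [10] gave a cubic algorithm for the set $\mathcal B$ of basic relations and proved that the full calculus is NP-complete. Liu and Li [9] showed that $\mathrm{RSAT}(\mathcal B\cup\{*\})$ is already NP-complete. They raised the problem of finding the maximal tractable subclasses, and observed that the usual method of closing a tractable class under converse, intersection and weak composition fails here.

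For other calculi this problem has well-known answers. The Interval Algebra has one maximal tractable subclass containing its basic relations [12], and RCC8 has three [13, 14]. Bodirsky et al. [1] classified the expansions of the basic relations of the Rectangle Algebra and of the point-based calculus that is also called CDC. Navarrete et al. [11] found a tractable convex algebra of cardinal relations between rectangles. These results do not cover relations that depend on the shape of a region, and adding basic topological constraints to basic CDC constraints is NP-hard [3]. To our knowledge, no maximal tractable subclass of the CDC has been identified before.

We prove three results.

1. $\mathrm{RSAT}(\mathcal S)$ is in P whenever $\mathcal S$ is *admissible*, a condition that involves at most two relations at a time (Theorem 1).
2. There is an explicit set $\mathcal D$, consisting of $\mathcal B$ and fewer than 800 further relations, such that every subclass containing $\mathcal D$ is either admissible or NP-complete (Theorem 2).
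3. Every maximal admissible subclass contains $\mathcal D$, so adding any relation to it gives an NP-complete problem. There are more than $10^{29}$ such subclasses, and we describe one by a simple weight rule (Theorem 3).

The third result carries no hypothesis about $\mathcal D$. The second does, and we do not classify the subclasses that contain $\mathcal B$ but not $\mathcal D$. In particular, Theorem 2 does not subsume the theorem of [9].

The algorithm takes from [10, 17] the idea of making each region as large as possible on a grid. Here, however, the network determines neither the grid nor the forbidden tiles. The use of closure under unions goes back to dual-Horn and max-closed constraints [7, 15]. The hardness proof develops the idea of [9] that a clause can be represented by a region that must pass through one of three gaps. Connectedness plays no part in the reduction of [9], but it does affect our criterion.

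Section 2 fixes notation and Section 3 defines admissibility. Sections 4 and 5 prove tractability and hardness. Section 6 treats maximal subclasses, and Section 7 treats possibly disconnected regions.

| Notation | Meaning |
|---|---|
| $\mathcal M(a)$, $t(a)$ | the bounding rectangle (box) of $a$, and its tile named $t$ |
| $\ell(\delta)$ | the sides on which $\delta$ protrudes |
| $[h]$ | the set of basic relations with hull $h$ |
| $\langle X;\varphi\rangle$, $\langle s\vert s';\neg t\rangle$ | clause relations |
| $(u,v,s)$ | the gap between $u$ and $v$ on side $s$ |

## 2. Cardinal Direction Calculus: Tiles, Hulls and Zones

Until Section 7, a *region* is a nonempty bounded regular closed subset of the plane with connected interior. Its box is
$$\mathcal M(a)=[x^-(a),x^+(a)]\times[y^-(a),y^+(a)].$$
The four numbers in this expression are its *endpoints*. The lines through the edges of $\mathcal M(b)$ cut the plane into nine closed tiles $t(b)$, where $t\in\{NW,N,NE,W,O,E,SW,S,SE\}$. The letters $N,S,E,W$ also name the four *sides*.

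A region $a$ *occupies* $t(b)$ if $a^\circ\cap t(b)\ne\varnothing$, and $\mathrm{dir}(a,b)$ is the set of names of the occupied tiles. The possible values are the *basic relations*: the nonempty edge-connected subsets of the $3\times3$ array, written for example as $N{:}NE{:}E$. A *relation* $R$ is a set of basic relations, and $u\,R\,v$ means $\mathrm{dir}(u,v)\in R$.

**Definition 1.** The *hull* of a basic relation $\delta$ is the smallest rectangle of tiles containing it. Its *zone* is the tile of the hull nearest to $O$, and $\delta$ is *central* if its zone is $O$. We say that $\delta$ *protrudes* on a side if it contains one of the three tiles on that side, and we write $\ell(\delta)$ for the set of these sides.

There are 36 hulls, each determined by its zone and its protruding sides. For $\delta=\mathrm{dir}(a,b)$ we have
$$W\in\ell(\delta)\iff x^-(a)<x^-(b),\qquad \text{the zone is in the west column}\iff x^+(a)\le x^-(b),\tag{1}$$
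and similarly for the other sides.

Call $\delta,\delta'$ *partners* if $\ell(\delta)\cap\ell(\delta')=\varnothing$ and their zones are opposite, where $O$ is opposite to itself. The next lemma restates the analysis of pairwise consistency in [10]; see also [2].

**Lemma 1.** *There are regions with $\mathrm{dir}(a,b)=\delta$ and $\mathrm{dir}(b,a)=\delta'$ if and only if $\delta,\delta'$ are partners. The regions can be chosen so that no upper endpoint of one equals a lower endpoint of the other on the same axis.*

*Proof.* Necessity follows from (1). Conversely, on each axis choose two intervals that compare as (1) prescribes, leaving space between them if they do not overlap. Let each region be the part of its box that lies in the prescribed tiles of the other box. ∎

**Lemma 2.** *If $\delta,\delta'$ have the same zone and $\delta\cup\delta'$ is not connected, then they are partners with different hulls.*

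*Proof.* Noncentral relations contain their zone, so both are central. A central relation without $O$ is connected within the ring of eight outer tiles, and it contains two side tiles and the corner between them. It is therefore adjacent to $O$, so neither relation contains $O$. Two disjoint nonadjacent arcs of the ring have at most six tiles in total. Hence $\delta$ and $\delta'$ are opposite three-tile L-shapes. ∎

We also use the standard *crossing property*: in a rectangular array, an edge-connected set meeting the first and last columns intersects every edge-connected set meeting the first and last rows.

## 3. Horn Relations and Admissible Subclasses

We single out two sources of difficulty. The first is freedom in the order of endpoints.

**Definition 2.** Relations $R,R'$, possibly equal, form a *reversal* if there are $\delta_1,\delta_2\in R$ with respective partners $\delta_1',\delta_2'\in R'$ such that $\delta_1,\delta_2$ have different zones or $\ell(\delta_1)\cap\ell(\delta_2')\neq\varnothing$.

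Lemma 1 and (1) give the geometric meaning directly.

**Lemma 3.** *$R,R'$ form a reversal if and only if there are endpoints $p$ of $u$ and $q$ of $v$, on the same axis, such that $\{u\,R\,v,\ v\,R'\,u\}$ has a solution with $p<q$ and a solution with $q<p$.*

Two consequences of the definition will be used repeatedly.

- **(R1)** In a reversal, $\delta_1,\delta_2$ have different hulls, and so do $\delta_1',\delta_2'$.
- **(R2)** A relation containing two partners with different hulls forms a reversal with itself.

The second source of difficulty is a choice between tiles. Closure under unions removes it, except that two shapes may touch only diagonally at a corner.

**Definition 3.** An *$SW$-pinch* is a pair consisting of an initial segment of $(W,NW,N,NE,E)$ and an initial segment of $(S,SE,E,NE,N)$, each with at least three tiles. An *$SE$-pinch* is the east–west mirror image of an $SW$-pinch. Both are called *pinches*. A pinch is *tight* if both segments have at most four tiles.

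A relation $R$ is *Horn* if the following hold for all $\delta,\delta'\in R$.

- **(H1)** If $\delta,\delta'$ have the same zone and are not a tight pinch, then $\delta\cup\delta'\in R$.
- **(H2)** If $\delta,\delta'$ are a pinch, then $\delta\cup\delta'\cup\{O\}\in R$.

The name reflects the fact that union-closed families are defined by Horn clauses in the statements "tile $t$ is empty".

**Definition 4.** A subclass is *admissible* if all its relations are Horn and no two of them, equal or distinct, form a reversal.

**Example 1.** A direction matrix with a known hull and some unknown entries defines a Horn relation. The relation $\{N{:}O{:}E,\ N{:}NE{:}E\}$ is not Horn. The relations $\{N,\ N{:}NE\}$ and $\{S,\ S{:}SE\}$ are Horn but form a reversal. The relation $*$ forms a reversal with itself.

For a hull $h$, the *box relation* $[h]$ consists of all basic relations with hull $h$. For a set $X$ of sides, let $F_X$ be the central hull that protrudes exactly on the sides outside $X$. We omit braces around a single side. The clause $\neg t$ says that $t\notin\delta$, and the clause $t\to t'$ says that $t\in\delta$ implies $t'\in\delta$.

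**Definition 5.** The set $\mathcal D$ consists of the basic relations, the box relations, and the following *clause relations*:

- $\langle X;\varphi\rangle=\{\delta\in[F_\varnothing]\cup[F_X]:\delta\text{ satisfies }\varphi\}$, where $X$ contains no two opposite sides and $\varphi$ has the form $\neg t$ or $t\to t'$;
- $\langle s|s';\neg t\rangle=\{\delta\in[F_\varnothing]\cup[F_s]\cup[F_{s'}]:t\notin\delta\}$ for adjacent sides $s,s'$, except $\langle S|W;\neg O\rangle$ and $\langle S|E;\neg O\rangle$.

The trivial clause $t\to t$ is allowed. Thus $\mathcal D$ has at most $9+9\cdot82+34<800$ nonbasic relations.

**Proposition 1.** *If $\mathcal S$ is admissible, then so is $\mathcal S\cup\mathcal D$.*

*Proof.* Two members of a relation in $\mathcal D$ either have the same hull, or are central and protrude on a common side. By Lemma 2 their union is basic. It has a permitted hull, and unions preserve both kinds of clause, so (H1) holds. Pinches occur only in $\langle S|W;\neg t\rangle$ and $\langle S|E;\neg t\rangle$. There $t\ne O$, so (H2) holds.

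Suppose that $R\in\mathcal D$ and $R'\in\mathcal S\cup\mathcal D$ form a reversal. By (R1), $R$ is a clause relation and $\delta_1,\delta_2$ have different hulls. Hence $\ell(\delta_1)\cup\ell(\delta_2)$ contains all four sides. It follows that $\delta_1',\delta_2'$ are central and have no common protruding side. They are therefore partners, and their hulls differ by (R1). This is impossible for $R'\in\mathcal S$ by (R2), and for $R'\in\mathcal D$ by the first sentence of the proof. ∎

## 4. Consistency Checking over Admissible Subclasses

Let $\mathcal N=\{v_i\,R_{ij}\,v_j\}_{i\neq j}$ be a network with $n\ge2$ variables over an admissible subclass. We begin with a fine ordering of the endpoints and identify two endpoints only when this is forced.

### 4.1 Grids and Shapes

If a two-variable subnetwork is inconsistent, we reject. Otherwise, as there is no reversal, all members of $R_{ij}$ with a partner in $R_{ji}$ have the same zone $z_{ij}$. Delete the members of other zones. The relation $R_{ij}$ remains Horn.

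Record every inequality $p\le q$ between endpoints on one axis that holds in all solutions of a two-variable subnetwork. These inequalities can be read from a fixed finite table. By Lemma 3, their transitive closure is a total preorder on each axis, and every solution of $\mathcal N$ respects it. Later steps will merge consecutive classes while keeping this property.

If the lower and upper endpoints of a variable are ever in the same class, we reject. Otherwise draw a grid with one line for each class, at unit spacing. Each $v_i$ receives a rectangle $B_i$ of cells. For a set $A$ of cells, let $d_j(A)$ be the set of tiles of $B_j$ containing a cell of $A$. The *span* of $A$ is its bounding rectangle.

**Definition 6.** An *$i$-shape* is a nonempty edge-connected set $A\subseteq B_i$ such that $d_j(A)\in R_{ij}$ for all $j\ne i$.

If every $B_i$ is the span of an $i$-shape, these shapes form a solution. The next lemma handles the opposite situation.

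**Lemma 4.** *If no $i$-shape meets the westernmost column of $B_i$, then every solution assigns the same coordinate to the two lines bounding that column. The same holds on the other three sides.*

*Proof.* A solution $(a_j)$ maps each cell to a closed, possibly degenerate, rectangle. Let $A$ consist of the cells whose images meet $a_i^\circ$. Then $A\subseteq B_i$.

The image of a cell in tile $t$ of $B_j$ lies in $t(a_j)$, so $d_j(A)\subseteq\mathrm{dir}(a_i,a_j)$. An occupied tile contains a point of $a_i^\circ$ in its interior, which gives the reverse inclusion.

The cells whose images contain a given point form a rectangular block. The images of different components of $A$ therefore cut $a_i^\circ$ into disjoint relatively closed sets, so $A$ is connected. Thus $A$ is an $i$-shape. If the column had positive width, $A$ would meet it. ∎

**Lemma 5.** *Given a rectangle $Q\subseteq B_i$, one can decide in polynomial time whether some $i$-shape has span $Q$.*

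*Proof.* The span $Q$ determines the hull of each $d_j(A)$. Let $R_j^Q$ consist of the members of $R_{ij}$ with this hull. The two members of a pinch have different hulls, so $R_j^Q$ is closed under unions.

Start with $K=Q$ and repeat the following steps.

1. Replace $K$ by its component with span $Q$, and fail if there is none. By the crossing property there is at most one.
2. If $d_j(K)\in R_j^Q$ for every $j\ne i$, return $K$.
3. Otherwise choose a violating $j$. Let $\delta$ be the union of the members of $R_j^Q$ contained in $d_j(K)$, and delete from $K$ the cells outside the tiles $\delta$ of $B_j$.

Every $i$-shape with span $Q$ stays inside $K$. In step 3, $\delta$ is empty or belongs to $R_j^Q$, so some tile disappears from $d_j(K)$. Hence there are $O(n)$ rounds. ∎

### 4.2 Joining Two Shapes

The union of two shapes may be disconnected, and it may violate a constraint at a tight pinch. Both defects can be repaired.

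**Lemma 6.** *Any two $i$-shapes $A,A'$ are contained in a common $i$-shape.*

*Proof.* Consider a vertical grid line that passes through the interior of $B_i$ and lies on or west of the west edge of a shape's span. It carries no endpoint $x_j^+$. Otherwise $z_{ij}$ would be in the east column, and we would have recorded $x_j^+\le x_i^-$. The other sides are analogous. This gives the following property.

> **(M)** A straight run of cells in $B_i$ that crosses only such lines, all on one side of one shape, visits no tile of any $B_j$ other than the tiles of its two ends.

Suppose that, possibly after exchanging $A$ and $A'$, a westernmost cell $q$ of $A$ lies below the span of $A'$, and a southernmost cell $q'$ of $A'$ lies west of the span of $A$. Let $p$ be the cell in the column of $q$ and the row of $q'$. We call the L-shaped path from $q$ through $p$ to $q'$ an *$SW$-connector*. An *$SE$-connector* is defined symmetrically.

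Fix $j$. By (M), an $SW$-connector visits only the tiles of $B_j$ containing $q$, $p$ and $q'$. If the tile of $p$ differs from the other two, the two legs cross $y_j^-$ and $x_j^-$. Then $q,p,q'$ lie in $S,O,W$ respectively. Moreover $d_j(A)$ does not protrude on $W$, and $d_j(A')$ does not protrude on $S$. Both are central, since they have the same zone. If neither contains $O$, they are an $SW$-pinch. Thus a connector can add only $O$ to $d_j(A)\cup d_j(A')$, and only at a pinch.

Conversely, suppose that $d_j(A),d_j(A')$ are a tight $SW$-pinch, with $S\in d_j(A)$. Every westernmost cell of $A$ lies in $S$, and every southernmost cell of $A'$ lies in $W$. So an $SW$-connector exists, and every such connector visits $O$. The same applies to $SE$.

If a connector exists, add to $A\cup A'$ one connector of each type that exists. The result is connected, and it satisfies all constraints by (H1) and (H2).

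If no connector exists, there is no tight pinch, so $d_j(A\cup A')\in R_{ij}$ for all $j\neq i$. Let $Q$ be the span of $A\cup A'$. We may assume that $A'$ meets the top row of $Q$. Extend $A'$ by a straight tail from a southernmost cell to the bottom row of $Q$. Extend $A$ by straight tails from a westernmost and an easternmost cell to the outer columns of $Q$.

By the crossing property, the extended sets share a cell. This cell cannot lie outside both $A$ and $A'$, since two crossing tails would yield a connector. So either $A$ meets $A'$, or part of one tail joins them. By (M), adding that part introduces no new tile. ∎

**Theorem 1.** *If $\mathcal S$ is admissible, then $\mathrm{RSAT}(\mathcal S)$ is in P.*

*Proof.* Apply Lemma 5 to every $i$ and each of the $O(n^4)$ rectangles in $B_i$. Suppose that every side of every $B_i$ is reached by some $i$-shape. Lemma 6 then gives an $i$-shape with span $B_i$ for each $i$, and we accept. Otherwise Lemma 4 lets us merge two consecutive grid lines without losing a solution. We reject if a box has collapsed, and repeat if not. There are fewer than $4n$ merges. ∎

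## 5. Consistency Checking over Other Subclasses

Throughout this section $\mathcal D\subseteq\mathcal S$. From each failure of admissibility we build a network that represents a propositional variable. A single construction for clauses then completes the reduction from 3-SAT.

### 5.1 Switches

**Lemma 7.** *Allowing intersections of relations from $\mathcal S$ does not change the complexity of $\mathrm{RSAT}(\mathcal S)$, up to polynomial reductions.*

*Proof.* Write each constraint as an intersection of $k$ relations, with repetitions if necessary. Replace each variable by $k$ copies related by $O$ in both directions, so that they have the same box. From every copy of $v_i$ to the $l$-th copy of $v_j$, impose the $l$-th relation in the constraint on $(v_i,v_j)$. A solution of the original network can be duplicated. Conversely, the first copies in a solution of the new network solve the original one. ∎

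We use intersections freely from now on.

**Definition 7.** A *gap* of a network is a triple $(u,v,s)$, where $s$ is a side and $v\,O\,u$ is a constraint. It is *open* in a solution if $s\in\ell(\mathrm{dir}(u,v))$.

A *switch* is a network with two solutions, called *states* 1 and 2, and two nonempty sets of gaps $\Gamma_1,\Gamma_2$, such that all gaps of $\Gamma_i$ are open in state $i$ and no solution opens all gaps of $\Gamma_1\cup\Gamma_2$.

We describe a network by giving the intended boxes and some special constraints. Every other ordered pair will have the same hull in all intended configurations, and it receives that box relation as its *default* constraint. A variable is instantiated by its box unless we say otherwise.

By (1), default constraints in both directions fix the comparison ($<$, $=$ or $>$) of endpoints of the same type. They also fix the truth value of $x^+(u)\le x^-(v)$ and its analogues. The inclusions and overlaps of tiles used below follow from these comparisons alone, so they hold in every solution.

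Some regions are obtained by *thickening*. Let $P$ be a connected finite union of segments in a box $Z$ that touches all four sides of $Z$. The points of $Z$ within maximum-norm distance $\varepsilon$ of $P$ form a region with box $Z$. For small $\varepsilon$, this region occupies each tile whose interior meets $P$, and no tile disjoint from $P$ or from $Z^\circ$. Set differences of regions are always understood to be regularized.

### 5.2 Constraints for Propositional Variables

**Proposition 2.** *If $R,R'\in\mathcal S$ form a reversal, there is a switch over $\mathcal S$.*

*Proof.* Take the two solutions of $\{u\,R\,v,\ v\,R'\,u\}$ from Lemma 3, scaled into $(0,1)^2$. By symmetry, let $p,q$ be $x$-endpoints, with $p<q$ in state 1 and $q<p$ in state 2. In each state put
$$m^+=\max(y^+(u),y^+(v)),\qquad m^-=\min(y^-(u),y^-(v)).$$
Add two variables with the following boxes.

| | state 1 | state 2 |
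|---|---|---|
| $a_1$ | $[-1,2]\times[-2,1]$ | $[-1,2]\times[-2,m^+]$ |
| $a_2$ | $[-1,2]\times[m^-,3]$ | $[-1,2]\times[0,3]$ |

Using $\langle N;\neg t\rangle$, forbid $a_1$ the top-row tiles of $u$ west of $p$ and the top-row tiles of $v$ east of $q$. Using $\langle S;\neg t\rangle$, forbid $a_2$ the bottom-row tiles of $v$ west of $q$ and those of $u$ east of $p$. Let
$$\Gamma_1=\{(a_1,u,N),(a_1,v,N)\},\qquad \Gamma_2=\{(a_2,u,S),(a_2,v,S)\}.$$

If both gaps of $\Gamma_1$ are open, $a_1$ has an interior point above both boxes. Its $x$-coordinate lies strictly between $p$ and $q$, with $p<q$. Likewise, opening $\Gamma_2$ forces $q<p$. So no solution opens all four gaps.

In each state, instantiate $a_1$ as its box minus its forbidden tiles. This set is connected. In state 1 it reaches the top of its box above the interval $(p,q)$. In state 2 it reaches the top at the far west if $y^+(u)=m^+$, and at the far east otherwise. Instantiate $a_2$ symmetrically. ∎

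For a failure of (H1), the choice concerns the shape of one region. We convert it into a choice between gaps.

**Proposition 3.** *If $\mathcal S$ has no reversal and some $R\in\mathcal S$ violates (H1), there is a switch over $\mathcal S$.*

*Proof.* **Step 1: the two states.** Let $\delta,\delta'$ violate (H1). Let $R^+$ consist of the members of $R$ that are contained in $\delta\cup\delta'$ and have the same hull as this union. There are three cases.

- **(a)** $R^+$ is empty. Put $\{\delta_1,\delta_2\}=\{\delta,\delta'\}$. Their hulls are incomparable.
- **(b)** $R^+$ has a greatest element $\delta_1$. Choose $\delta_2\in\{\delta,\delta'\}$ not contained in $\delta_1$. Its hull is strictly smaller.
- **(c)** $R^+$ has distinct maximal elements $\delta_1,\delta_2$. Then $\delta_1\cup\delta_2\notin R$. Their common hull has at least two rows and two columns, so it is central.

Put $U=\delta_1\cup\delta_2$. The common zone is not a corner, since a corner zone has only one basic relation. If it is a side tile, shift the tile names so that this tile is called $O$, and interpret $\ell$ using the new names. Put
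$$Y=\ell(\delta_1)\cap\ell(\delta_2),\qquad X_i=\ell(\delta_i)\setminus Y.$$
Sides in $\ell(U)$ are *active*, and the others are *inactive*.

Say that a box has *radius* $r$ on side $E$ if its east edge is $x=r$, on side $W$ if its west edge is $x=-r$, and similarly for $N,S$. In state $i$, the variable $a$ has radius 6 on $\ell(\delta_i)$ and radius 3 elsewhere. The variable $b$ has radius 3 on active sides and 4 on inactive sides. If the original zone was $N$, replace the $y$-range of $b$ by $[-5,-4]$, and treat the other side zones symmetrically. Impose $a\,R\,b$.

Let $\hat b$ be $b$ with its inactive edges moved to infinity. The default constraint from $b$ to $a$ fixes the zone, and keeps $a$ on the intended side of the line through each inactive edge. So, in every solution, $\mathrm{dir}(a,b)$ under the new names is the set of tiles of $\hat b$ occupied by $a$.

In state $i$, instantiate $a$ as the part of its box in the tiles $t(\hat b)$ with $t\in\delta_i$. Some later steps remove small parts of it.

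**Step 2: confining $a$ to $U$.** For each corner $\kappa$ add a variable $e_\kappa$. On each of the two sides at $\kappa$, it has radius 3 if the side is active and 2 if not. On the other two sides it has radius 1.

Consider the four tiles of $e_\kappa$ in the $2\times2$ block containing $O$ and $\kappa$. Each lies in a single tile of $\hat b$, and the sixteen tiles obtained from the four corners cover the plane. Forbid $a$ those that lie in some $t(\hat b)$ with $t\notin U$.

To do so, call $\kappa$ *mixed* if its sides are $s\in X_1$ and $s'\in X_2$. At a mixed corner use $\langle s|s';\neg t\rangle$. At least one such constraint is imposed, because $\kappa\notin U$. At any other corner use $\langle X;\neg t\rangle$, where $X$ consists of the sides at $\kappa$ in $X_1\cup X_2$. Use the trivial clause if nothing is forbidden.

Only $\langle S|W;\neg O\rangle$ and $\langle S|E;\neg O\rangle$ are unavailable. By symmetry, suppose that the first is needed. Then we are in case (a) and $O\notin U$. After renumbering, $\delta_1$ protrudes on $W$ but not $S$, and $\delta_2$ protrudes on $S$ but not $W$. Both are connected and central. Hence $\delta_1$ contains $NW$, $N$, and one of $W,E$, while $\delta_2$ contains $SE$, $E$, and one of $S,N$. In particular, $SE$ is not mixed.

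Since the pair is not a tight pinch, $E\in\delta_1$ or $N\in\delta_2$. We treat $E\in\delta_1$; the other case is its mirror image in the line $y=x$. Add $f=[-2,1]\times[-3,1]$ and impose $\langle S;\neg O\rangle\cap\langle S;\neg W\rangle$ on $(a,f)$. This replaces the missing constraint, because $O(e_{SW})\subseteq O(f)\cup W(f)$. Remove $W(f)$ from $a$ in state 1. The region remains connected, occupies the same tiles of $b$, and reaches the bottom of its box in $E(b)$. State 2 needs no change.

Every solution now has $Y\subseteq\ell(\mathrm{dir}(a,b))$ and $\mathrm{dir}(a,b)\subseteq U$. Let $G_i$ contain one gap $(a,e_\kappa,s)$ for each $s\in X_i$, where $\kappa$ is a corner on side $s$. These gaps are open in state $i$, and
$$\text{if all gaps of }G_1\cup G_2\text{ are open, then }\mathrm{dir}(a,b)\in R^+.\tag{2}$$
In case (a), taking $\Gamma_i=G_i$ completes the switch.

**Step 3: probes.** In cases (b) and (c), let $\{\alpha,\beta\}=\{\delta_1,\delta_2\}$, with the hull of $\alpha$ contained in that of $\beta$, and let $t\in\alpha\setminus\beta$. A *probe* for $t$ is a gap $(a,c,s)$ that is open in the state of $\alpha$ and whose opening forces $t\in\mathrm{dir}(a,b)$.

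The side $s$ will be inactive or in $Y$, so $a$ has the same radius $\rho$ there in both states. The new variable $c$ has radius $\rho-\frac12$ on $s$ in the state of $\alpha$, and radius $\rho$ in the other state. Its other edges are fixed. No variable other than $a$ has an edge in the range of the moving edge, so the default constraints are well defined.

Choose a *target* tile $t'$ of $c$, and impose $\langle s;t''\to t'\rangle$ on $(a,c)$ for the three tiles $t''$ on side $s$. If the gap is open, $a$ occupies the target. If it is closed, the implications are vacuous. We give three constructions for $s=E$, which may be rotated or reflected.

*(P1) Either $t$ is in the east column, or $t=O$ and $E$ is inactive.* Give $c$ the west edge $x=\rho-1$ and the $y$-range $[4,5]$, $[-1,1]$ or $[-5,-4]$, according to the row of $t$. The target is $O(c)$, which lies in $t(\hat b)$.

*(P2) All sides are active, $t=O$, $E\in Y$, and some $\sigma\in\{E,W\}$ is spare.* Here a side tile $\sigma$ is *spare* if $\beta\setminus\{\sigma\}$ is a basic relation. Add $g=[-2,2]^2$ and impose $a\,\langle\varnothing;\neg\sigma\rangle\,g$. Give $c$ the west edge $x=0$ and the $y$-range $[-1,1]$. The target is $O(c)$ if $\sigma=E$, and $W(c)$ if $\sigma=W$. It lies in $O(g)\cup\sigma(g)$, so occupying it forces $a$ to occupy $O(b)$.

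Remove $\sigma(g)$ from $a$ in both states. If $a$ occupied $\sigma(b)$, two strips of that tile remain. In the state of $\alpha$, both are attached to $O(b)$, and the target is still occupied. In the state of $\beta$, keep the strips adjacent to another tile of $\beta$. There is at least one, and the result is connected because $\sigma$ is spare. The boxes and the occupied tiles of $b$ are unchanged.

*(P3) All sides are active, $t=O$, $E\in\alpha$, $N\notin\alpha$, and $\beta$ consists of all tiles except $O,N$.* Add
$$g=[0,5]\times[-1,1],\qquad g'=[0,5]\times[-1,2],\qquad g''=[2,5]\times[-1,1].$$
Impose $\langle\varnothing;SE\to N\rangle$ on $(a,g)$, and $\langle\varnothing;\neg N\rangle$ on $(a,g')$ and $(a,g'')$. Give $c$ the west edge $x=5$, the $y$-range $[-2,-1]$ and the target $O(c)$. This is a probe because
$$O(c)\subseteq SE(g),\qquad N(g)\subseteq N(g')\cup N(g'')\cup O(b).$$

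Remove $N(g')\cup N(g'')$ from $a$ in both states. In the state of $\beta$, remove $SE(g)$ as well. The eastern part of $a$ then stays connected through $[3,6]\times[-1,1]$. Both regions keep their boxes and their tiles of $b$. In the state of $\alpha$, the region still occupies $N(g)$ and $O(c)$.

**Step 4: case (b).** Take $\alpha=\delta_2$ and $\beta=\delta_1$, and choose $t\ne O$ if possible. Construction (P1) applies unless $\alpha\setminus\beta=\{O\}$ and all sides are active.

In that situation $\alpha\neq\{O\}$ by (R2). So $\alpha$ contains a side tile, say $E$. If (P2) does not apply, removing either $E$ or $W$ disconnects $\beta$. Then $\beta$ is the ring without $N$ or the ring without $S$, and (P3) applies.

Let $\Gamma_1=G_1$, and let $\Gamma_2$ consist of the probe. Since $G_2=\varnothing$, statement (2) shows that opening $\Gamma_1$ forces $\mathrm{dir}(a,b)\subseteq\delta_1$. Opening the probe excludes this.

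**Step 5: case (c).** Choose $t_i\in\delta_i\setminus\delta_{3-i}$. Let $X$ be the set of inactive sides, which contains no opposite pair. Impose on $(a,b)$ the further constraints $\langle X;t_i\to t\rangle$ for $i=1,2$ and all $t\in\delta_i$. Both states satisfy them. We now attach probes for $t_1$ and $t_2$ on different sides.

Distinct outer tiles can be assigned distinct sides on which they lie. The tile $O$ can use an inactive side if there is one. In these situations (P1) suffices.

Otherwise, say $t_1=O$ and all sides are active. There is a spare side tile $\sigma\ne t_2$ for $\beta=\delta_2$. Indeed, if $\delta_2$ omits a side tile, that tile will do. If not, $\delta_2$ is the ring or the ring without a corner, and it has at least two spare side tiles. Use (P2) with $s=\sigma$ for $t_1$, and (P1) on another side for $t_2$. The first probe removes nothing from the tile $t_2$.

Let $\Gamma_i$ consist of the probe for $t_i$. Opening both would force $\mathrm{dir}(a,b)=U\notin R$. ∎

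The last construction is the only one in which connectedness is needed to exclude solutions.

**Proposition 4.** *If $\mathcal S$ has no reversal and some $R\in\mathcal S$ satisfies (H1) but not (H2), there is a switch over $\mathcal S$.*

*Proof.* By symmetry, let the violation be an $SW$-pinch, with $\delta_1$ starting at $W$ and $\delta_2$ starting at $S$. By (R2), they do not both have three tiles. So their union contains all tiles except $O$ and $SW$. If a member of $R$ contained $O$ but not $SW$, two applications of (H1) would put $\delta_1\cup\delta_2\cup\{O\}$ in $R$. Hence
$$\text{every member of }R\text{ that omits }SW\text{ also omits }O.\tag{3}$$

Let $b=[-3,\xi]\times[-3,\eta]$. Here $\xi=3$ if $|\delta_1|=3$ and $\xi=-1$ otherwise, and $\eta$ is defined in the same way from $\delta_2$. Let $e=[-3,-2]^2$ and $e'=[2,3]^2$. The variable $a$ is obtained by thickening the following paths.

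| | box | path |
|---|---|---|
| state 1 | $[-4,3]\times[-3,4]$ | $(-4,-3),\ (-4,4),\ (3,4)$ |
| state 2 | $[-3,4]\times[-4,3]$ | $(-3,-4),\ (4,-4),\ (4,3)$ |

A segment with five tiles needs an additional spur.

- If only $\delta_1$ has five tiles, add $(0,4),(0,-2)$ in state 1.
- If only $\delta_2$ does, add $(4,0),(-2,0)$ in state 2.
- If both do, add $(-4,0),(0,0),(0,-2)$ in state 1 and $(4,1),(-2,1)$ in state 2.

Then $\mathrm{dir}(a,b)=\delta_i$ in state $i$.

The spurs are disjoint simple arcs, each meeting the boundary of $[-3,3]^2$ once. They therefore do not disconnect the open square. Join $(-\frac52,-\frac52)$ to $(\frac52,\frac52)$ in the open square by a polygonal arc avoiding them. Cover the arc by a chain of small boxes $w$ in the open square that also avoid the spurs, with consecutive interiors overlapping. Impose
$$a\,R\,b,\qquad a\,\langle S|W;\neg SW\rangle\,e,\qquad a\,\big(\langle N|E;\neg NE\rangle\cap\langle N|E;\neg O\rangle\big)\,e',\qquad a\,\langle\varnothing;\neg O\rangle\,w.$$
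Both states are solutions. Put $\Gamma_1=\{(a,e',N)\}$ and $\Gamma_2=\{(a,e',E)\}$.

In every solution $SW(e)=SW(b)$. By (3), $a^\circ$ is disjoint from the path-connected set
$$T=SW(b)\cup O(b)\cup\bigcup_w O(w)\cup O(e')\cup NE(e').$$
Apart from $NE(e')$, this set lies in the quadrant $x\le x^+(e')$, $y\le y^+(e')$.

Suppose that both gaps are open. Then $a^\circ$ has a point north of this quadrant and a point east of it. Join them within $a^\circ$, and extend the path northwards from the first and eastwards from the second. In a large square, this gives a path from the top side to the east side that avoids $T$. But $T$ joins the southwest and northeast corners of the square, so the two must meet. This is a contradiction. ∎

### 5.3 Constraints for Clauses

**Lemma 8.** *If there is a switch over $\mathcal S$, then $\mathrm{RSAT}(\mathcal S)$ is NP-hard.*

*Proof.* Let $\phi$ be a 3-SAT instance on $n$ variables, with three distinct variables in each clause. For the $k$-th variable, place a copy of the switch so that both states lie inside $K_k=[4k,4k+1]^2$. Put $L_k=[4k-1,4k+2]^2$. Associate the positive literal with $\Gamma_1$ and the negative literal with $\Gamma_2$ in this copy. Add a variable $d$ with box $[0,4n+3]^2$.

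Consider a clause on variables $k_1<k_2<k_3$. For every choice of gaps $(u_m,v_m,s_m)$, $m=1,2,3$, one from the set of each literal, add a variable $z$ with box $Z=[-1,4n+4]^2$. This adds a bounded number of variables per clause.

At most one $s_m$ lies in $\{N,W\}$, or at most one lies in $\{S,E\}$. We describe the first case; for the second, reflect the construction of $z$ in the line $y=x$. Put $(\tau_1,\tau_2,\tau_3)=(SW,NW,NE)$ and impose
$$z\,\langle\varnothing;N\to SW\rangle\,d,\qquad z\,\langle\varnothing;\neg s_m\rangle\,u_m,\qquad z\,\langle\varnothing;\tau_m\to s_m\rangle\,v_m\quad(m=1,2,3).$$
All remaining pairs not inside one copy receive default constraints.

*Suppose the network has a solution.* Each $z$ protrudes north of $d$, so the first constraint makes it occupy some $\tau_m(d)$. This tile lies in $\tau_m(v_m)$. Hence $z$ occupies $s_m(v_m)$, although it avoids $s_m(u_m)$. If the gap $(u_m,v_m,s_m)$ were closed, we would have $s_m(v_m)\subseteq s_m(u_m)$. So the gap is open.

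Thus every choice of three gaps contains an open one. It follows that each clause has a literal all of whose gaps are open. Make a variable true exactly when all gaps of its $\Gamma_1$ are open. By the definition of a switch, this assignment satisfies $\phi$.

*Suppose $\phi$ is satisfied.* Put each copy in state 1 if its variable is true, and in state 2 otherwise. Fix $z$, and choose an index $\mu$ whose literal is true. We construct a connected union of segments $P\subseteq Z$ to be thickened. It must avoid the three half-strips $s_m(u_m)$ and the two quadrants $\tau_m(v_m)$ with $m\ne\mu$. Among these obstacles, only those with index $m$ can meet $L_{k_m}$.

In $L_{k_m}$, take the two sides parallel to the direction $s_m$ and join them by a perpendicular segment through the centre of $\mathcal M(v_m)$. This H-shaped set avoids $s_m(u_m)$.

- If $m\neq\mu$, delete the arm leading to the corner $\tau_m$. The rest avoids $\tau_m(v_m)$ and connects the other three corners of $L_{k_m}$.
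- If $m=\mu$, keep the whole H. Add a segment from the centre in direction $s_m$, ending strictly between the edges of $v_m$ and $u_m$. It enters $s_m(v_m)$ and avoids $s_m(u_m)$.

Join the $NE$ corner of $L_{k_1}$ to the $SW$ corner of $L_{k_2}$ along the diagonal, and join $L_{k_2}$ to $L_{k_3}$ in the same way. Add three segments to the boundary of $Z$: west from the $NW$ corner of $L_{k_1}$, south from its $SE$ corner, and east from the $SE$ corner of $L_{k_3}$. These segments lie outside the rows and columns of the three squares $K_{k_m}$. They avoid all the obstacles and also $N(d)$.

It remains to reach the top of $Z$.

- If $\mu=1$, go north from the $NW$ corner of $L_{k_3}$. Also join the $SW$ corners of $L_{k_1}$ and $Z$, so that $P$ enters $SW(d)$.
- If $\mu=3$, go east from the $NE$ corner of $L_{k_3}$ to the boundary of $Z$, and then north.
- If $\mu=2$ and no $s_m$ is $W$, continue north along the west side of $Z$.
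- If $\mu=2$ and some $s_m$ is $W$, then no $s_m$ is $N$. Go west from the $NW$ corner of $L_{k_3}$ to the boundary of $Z$, and then north.

Each route avoids the obstacles, and the last three avoid $N(d)$. Thickening $P$ gives a region with box $Z$ that satisfies all constraints on $z$. Lemma 7 removes the intersections. ∎

**Theorem 2.** *Let $\mathcal D\subseteq\mathcal S$. Then $\mathrm{RSAT}(\mathcal S)$ is in P if $\mathcal S$ is admissible, and is NP-complete otherwise.*

*Proof.* The first assertion is Theorem 1. If $\mathcal S$ is not admissible, one of Propositions 2–4 supplies a switch, and Lemma 8 applies. For membership in NP, guess a basic relation in each constraint and apply Theorem 1 to $\mathcal B$. ∎

**Remark.** The definition of a pinch favours the southern corners, and its north–south mirror image works equally well. For $R=\langle S|W;\neg O\rangle$, the class $\mathcal B\cup\{R\}$ is the mirror image of a subset of $\mathcal D$, and so is tractable. Yet $R$ violates (H2), so $\mathcal D\cup\{R\}$ is NP-complete. Unless P = NP, the hypothesis of Theorem 2 therefore cannot simply be weakened to $\mathcal B\subseteq\mathcal S$.

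## 6. Maximal Tractable Subclasses

We first describe one maximal admissible subclass. Assign weights to the possible sets of columns of a hull as follows. Weight the sets of rows in the same way, reading south for west.

| columns | middle | west, middle | west | east | middle, east | all |
|---|---|---|---|---|---|---|
| weight | $-3$ | $-2$ | $-1$ | $1$ | $2$ | $3$ |

Let $w(h)$ be the column weight plus seven times the row weight, and let $w(\delta)$ be the weight of the hull of $\delta$. The following facts can be checked on each axis separately.

- Distinct hulls have distinct weights, and within a zone the weight increases with inclusion.
- Partners have total weight at most 0.
- Each hull $h$ has a partner $h^*$ with $w(h^*)=-w(h)$. On an axis where $h$ contains the middle, $h^*$ protrudes exactly where $h$ does not.

Define
$$\mathcal H=\{R:\ R\text{ is Horn, and }w(\delta)+w(\delta')>0\text{ whenever }\delta,\delta'\in R\text{ have different hulls}\}.$$
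In particular, $\mathcal H$ contains every union-closed relation with a single hull.

**Proposition 5.** *$\mathcal H$ is a maximal admissible subclass.*

*Proof.* Consider the four basic relations in a reversal between members of $\mathcal H$. Their total weight is positive by (R1). It is also at most 0, since they form two pairs of partners. So $\mathcal H$ is admissible.

Let $R\notin\mathcal H$ be Horn. It has members with distinct hulls $h_1,h_2$ such that $w(h_1)+w(h_2)\le0$. If equality holds, then $h_2=h_1^*$ and (R2) applies.

Otherwise let $R'=[h_1^*]\cup[h_2^*]$. If these two hulls have the same zone, add $[h]$ to $R'$, where $h$ is the hull of their union. Any two distinct hulls of $R'$ have positive total weight, so they are not partners. By Lemma 2, $R'$ is Horn, and hence $R'\in\mathcal H$.

Either $h_1,h_2$ have different zones, or, after renumbering, some side lies in $\ell(h_1)\setminus\ell(h_2)$ and therefore in $\ell(h_2^*)$. In both cases $R,R'$ form a reversal. ∎

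**Proposition 6.** *There are more than $10^{29}$ maximal admissible subclasses.*

*Proof.* A hull in a corner, side or central zone is specified by a subset of 0, 2 or 4 optional protruding sides, respectively. Hulls in opposite zones are partners exactly when these subsets are disjoint.

There are 32 unordered pairs of distinct, nonopposite zones. Taking opposites groups them into 16 couples $\{z_1,z_2\},\{-z_1,-z_2\}$. For hulls $h_1,h_2$ in zones $z_1,z_2$, the two-element relation $\{h_1,h_2\}$ is Horn. It is specified by a subset of an $m$-element set, the disjoint union of the two sets of optional sides. The values $m=0,2,4,6$ occur for $2,8,4,2$ couples, respectively. Two of these relations form a reversal exactly when they belong to opposite halves of one couple and their subsets are disjoint.

For each couple choose an upward-closed family $\mathcal F$ of subsets. In the first half take the relations specified by $\mathcal F$. In the second half take those specified by the sets that meet every member of $\mathcal F$. The resulting class is admissible.

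Two different choices cannot lie in a common admissible class. Indeed, if $A\in\mathcal F\setminus\mathcal F'$, then the complement of $A$ meets every member of $\mathcal F'$, and the relations specified by $A$ and its complement form a reversal.

The numbers of upward-closed families for $m=0,2,4,6$ are the Dedekind numbers $2$, $6$, $168$ and $7828354$ [18]. Extending each choice to a maximal admissible class gives at least
$$2^2\cdot6^8\cdot168^4\cdot7828354^2>10^{29}$$
distinct classes. ∎

**Theorem 3.** *Let $\mathcal S$ be a maximal admissible subclass. Then $\mathcal B\subseteq\mathcal S$, $\mathrm{RSAT}(\mathcal S)$ is in P, and $\mathrm{RSAT}(\mathcal S\cup\{R\})$ is NP-complete for every CDC relation $R\notin\mathcal S$. Unless P = NP, these subclasses are exactly the maximal tractable subclasses containing $\mathcal D$. They include $\mathcal H$, and there are more than $10^{29}$ of them.*

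*Proof.* Proposition 1 gives $\mathcal D\subseteq\mathcal S$. Apply Theorem 2 and Propositions 5 and 6. ∎

## 7. The Dichotomy in CDC$_d$

In CDC$_d$ regions may be disconnected, and all 511 nonempty sets of tiles are basic relations [17]. Define hulls, zones and reversals as before. Call a relation *Horn* if it is closed under unions of members with the same zone, and define admissibility and $\mathcal H$ using this notion. Define $\mathcal D_d$ as in Definition 5, over the 511 basic relations and without the two exceptions.

**Theorem 4.** *With these definitions, and with $\mathcal D_d$ in place of $\mathcal D$, Theorems 1–3 hold for CDC$_d$.*

*Proof.* Lemmas 1 and 3 are unchanged, and Lemma 2 is no longer needed. The proofs of Propositions 1, 5 and 6 apply with all references to pinches omitted.

In Section 4, shapes need not be connected. Step 1 of Lemma 5 only checks that $K$ has span $Q$, and Lemma 6 holds with the shape $A\cup A'$.

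In Proposition 2 and Lemmas 7 and 8, connectedness is never used to restrict solutions, so the proofs apply unchanged. In Proposition 3, the description of case (c) remains valid because the basic relations with a given one-row or one-column hull form a chain. Step 2 has no unavailable relation. Every side tile is spare, and in (P2) we keep both strips. In Step 4, $\alpha\ne\{O\}$ gives a side in $Y$, on which (P2) applies. Thus neither (P3) nor Proposition 4 is needed. ∎

Connectedness therefore changes the boundary. The relation $\langle S|W;\neg O\rangle$ belongs to every maximal admissible subclass of CDC$_d$, whereas adding its connected version to any maximal admissible subclass of the CDC gives an NP-complete problem.

## 8. Conclusion

Assuming P ≠ NP, we have identified maximal tractable subclasses of the CDC and of CDC$_d$ that contain all basic relations, and we have classified every subclass containing the set $\mathcal D$, respectively $\mathcal D_d$. In this range, tractability is decided by two local conditions: the absence of reversals and a Horn-type closure property. It remains open to classify the subclasses that contain the basic relations but omit part of these sets, and more generally to obtain a classification of all subclasses like the one known for the Interval Algebra [8]. The algorithm of Section 4 was designed for a short proof, and we have not tried to minimize its exponent. A faster version would make $\mathcal H$ a natural base for backtracking search, as tractable classes are for other calculi [4, 5].
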